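\documentclass{article}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill\rule{1.4ex}{1.4ex}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{The Active Eigenspace Governs the Matrix-Vector Complexity\\ of the Conic Bundle Subproblem}
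\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each step of the spectral bundle method minimizes a proximal term plus the maximum eigenvalue of an affine matrix function $B_0+By$ of order $h$. Experiments of Helmberg indicate that the effort of preconditioned iterative solvers for this subproblem depends on the active part of the cutting model rather than on its size. We prove that this is a property of the problem itself. Suppose that at the optimum all but $r$ eigenvalues lie at least $\gamma$ below the largest one. A deterministic method that knows neither $r$ nor $\gamma$ then reaches duality gap $\eps$ with
\[
\big(r^2+\min\{L/\sqrt\gamma,\ (\sigma^2/\gamma)^{1/3}\}\big)\cdot\mathrm{polylog}(hL^2/\eps)
\]
multiplications by $B$ and $B^\top$, where $L$ and $\sigma$ bound two norms of $B$. This holds from a cold start and for arbitrary convex ground sets, without strict complementarity or nondegeneracy. Up to the logarithmic factor no method, randomized or not, does better. As a consequence, eigenvalue optimization problems with a gap at the optimum can be solved at the accelerated rates of smooth problems, at an additive cost of order $r^2$ and up to logarithms.
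\end{abstract}

\section{Introduction}

Large semidefinite programs are often solved as eigenvalue optimization problems, and the spectral bundle method \cite{HR} is a standard tool for this. In each iteration it compresses the matrix function to a cutting model of order $h$ and computes a proximal point of the model's maximum eigenvalue. The linear part $B$ of the model has $\binom{h+1}2$ rows, and a direct interior point solver needs all of them for its Schur complement.

Helmberg \cite{H} asked how far this can be avoided by methods that only multiply vectors by $B$ and $B^\top$. He proposed a random and a deterministic low rank preconditioner and bounded their condition numbers for a single KKT system. In his experiments the rank of the deterministic preconditioner grows to the dimension of the active part of the model, and the effort depends more on this dimension than on $h$.

We ask how many multiplications are needed for the entire subproblem. Scale the proximal term to $\frac12\|y\|^2$, write $By=\sum_iy_iA_i$, and let $\|By\|\le L\|y\|$ and $\sum_iA_i^2\preceq\sigma^2I$. If all but $r$ eigenvalues at the optimum are at least $\gamma$ below the largest, the worst case answer at high precision is
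\begin{equation}\label{eq:N}
N(r,\gamma):=r^2+\min\Big\{\frac{L}{\sqrt\gamma},\ \Big(\frac{\sigma^2}{\gamma}\Big)^{1/3}\Big\}
\end{equation}
up to logarithmic factors (theorems \ref{T:main} and \ref{T:lower}). Model size and precision enter only through the logarithm, and the number of variables does not enter at all. The same expression bounds the work of conjugate gradients on one linear system whose matrix is the identity plus a term of rank $r^2$ plus a term of norm $L^2/\gamma$ and trace $\sigma^2/\gamma$, cf.\ \cite{AL,SW}. In this sense the nonsmooth constrained problem is no harder than a single linear system.

Earlier work covers either low precision or behavior near a solution. Smoothing \cite{Ne} gives $\tilde O(L/\sqrt\eps)$ multiplications. For polyhedral games, Karmarkar, O'Carroll and Sidford \cite{KOS} improved the corresponding rate from $\eps^{-1}$ to $\eps^{-2/3}$ by learning a low rank model of the matrix. These bounds are polynomial in $1/\eps$. The preconditioners of \cite{ZL,HKKS,CZ} exploit a splitting of the scaling matrix into a low rank and a well conditioned part. They concern individual KKT systems, and the standard bound on the number of these grows like $\sqrt h$. Ding and Grimmer \cite{DG} prove linear convergence of the spectral bundle method under strict complementarity after a sublinear initial phase, with a new model of order at least $r$ in each step. Linear rates for Frank--Wolfe type methods are given in \cite{DFXY} and, without strict complementarity, in \cite{Ga}.

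Arguments that first identify the active eigenspace do not seem to lead to \eqref{eq:N}. The gap is only guaranteed to be visible within distance about $\gamma/L$ of the optimum. The smoothing bound for getting there is $\tilde O(L^2/\gamma)$, at least the square of the second term of \eqref{eq:N}. Furthermore the eigenspace keeps rotating, and recomputing its block in every step makes $r^2$ a factor instead of a summand.

The paper is organized as follows. Section~\ref{S:problem} states the subproblem and introduces a regularizer that acts like a logarithmic barrier on large eigenvalues and like an entropy on small ones. Its main part is the Bose--Einstein entropy. This was proposed for semidefinite programs by Minervini, Liu and Wilde \cite{MLW}, who also bounded its approximation error in terms of multiplicity and gap. The core of the argument is in Section~\ref{S:path}: one scaling matrix with few large eigenvalues and small trace serves for an entire descent path. The proof uses the dyadic decomposition of the Rademacher--Menshov inequality. Controlling the total movement of entropic iterates is also central to \cite{KOS}. Section~\ref{S:method} gives the method and the upper bound. It builds on exact minimization over the span of earlier gradients, an idea going back at least to \cite{NY}. Section~\ref{S:lower} proves the lower bound. Nearly square Gaussian matrices were introduced as hard instances in \cite{BHSW} and treated for two-sided products in \cite{WF}; we give a short direct argument by a change of measure. Section~\ref{S:concl} concludes.

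\medskip\textbf{Notation.} $\Sym^h$ denotes the symmetric matrices of order $h$ with the trace inner product and the Loewner order $\preceq$. Eigenvalues are $\lmax=\lambda_1\ge\dots\ge\lambda_h$, with $\lambda_i=-\infty$ for $i>h$, and singular values are $s_1\ge s_2\ge\dots$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_*$ the nuclear norm. Scalar functions act on symmetric matrices through the eigenvalues. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides polylogarithmic factors.

\section{The Subproblem and its Regularization}\label{S:problem}

Let $\calB(y)=B_0+By=B_0+\sum_{i=1}^my_iA_i$ with $B_0,A_i\in\Sym^h$, so that $B^\top X=(\ip{A_i}{X})_{i=1}^m$. Let $\psi\colon\R^m\to\R\cup\{\infty\}$ be proper, closed and strongly convex with modulus one. The subproblem reads
\begin{equation}\label{eq:P}
F^*=\min_y F(y),\qquad F(y):=\psi(y)+\lmax(\calB(y)).
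\end{equation}
The ConicBundle subproblem of \cite[\S2]{H} has this form after a linear change of variables that turns its proximal term into $\frac12\|y\|^2$. The linear term and the indicator of the ground set go into $\psi$, and the trace value goes into $\calB$. Products of cones give block diagonal matrices, with arrow matrices for second order cones and a zero block for a trace inequality.

For $X\in\calX:=\{X\succeq0\colon\tr X=1\}$ the dual function satisfies
\[
\Phi(X):=\min_y\ \psi(y)+\ip{X}{\calB(y)}\le F^* .
\]
The task is to find a candidate $y$ and an aggregate $X\in\calX$ with $F(y)-\Phi(X)\le\eps$.

As in \cite{H}, $B$ and $B^\top$ are available through multiplication oracles. We count the calls to these. The data $\psi$ and $B_0$ are known, and convex problems involving only known data are assumed to be solved exactly. We also assume known bounds $0<L\le\sigma\le\infty$ with
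\begin{equation}\label{eq:norms}
\|By\|\le L\|y\|\quad(y\in\R^m),\qquad \sum_{i=1}^mA_i^2\preceq\sigma^2I .
\end{equation}
For example, a semidefinite model for Max-Cut with trace $\tau$, proximal weight $u$ and orthonormal bundle $P$ has $A_i=\tau u^{-1/2}P^\top e_ie_i^\top P$, so $L=\sigma=\tau/\sqrt u$ is valid for all sizes.

By \eqref{eq:norms}, $\|B^\top X\|\le L$ on $\calX$. Let $y^\circ=\argmin\psi$ and let $v$ be a unit eigenvector to $\lmax(\calB(y^\circ))$. Strong convexity gives
\begin{equation}\label{eq:start}
F^*\ge\Phi(vv^\top)\ge F(y^\circ)-\tfrac12L^2 .
\end{equation}
This settles the case $\eps>L^2$, so let $0<\eps\le L^2$ from now on.

The only structural property used is the following. We say that \eqref{eq:P} is of \emph{type $(r,\gamma)$}, for an integer $r\ge1$ and $\gamma>0$, if some $\bar y$ satisfies
\begin{equation}\label{eq:type}
F(\bar y)\le F^*+\tfrac{\eps}{16}\qquad\text{and}\qquad\lambda_{r+1}(\calB(\bar y))\le\lmax(\calB(\bar y))-\gamma .
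\end{equation}
The main case is that $\bar y$ is the minimizer. The first $r$ eigenvalues need not coincide.

The regularizer depends on an integer guess $K\ge1$ for \eqref{eq:N} and on an error level $\Delta\in[\eps/2,2L^2]$. Put
\begin{equation}\label{eq:param}
\begin{gathered}
\Lambda=\ln\frac{ehKL^2}{\eps},\qquad \gamma_K=\min\Big\{\frac{L^2}{K^2},\frac{\sigma^2}{K^3}\Big\},\\
\alpha=\frac{\Delta}{16\Lambda},\qquad \mu=\frac{\Delta}{100\sqrt K\Lambda},\qquad \nu=\frac{\gamma_K}{2\Lambda},\qquad \xi=\frac\mu\nu,
\end{gathered}
\end{equation}
and define
\begin{equation}\label{eq:R}
R(X)=\tr\varphi(X),\qquad \varphi(x)=\alpha x\ln\frac ex+\nu\int_0^\xi\ln\Big(1+\frac xu\Big)\,du .
\end{equation}
The first term yields the von Neumann entropy and the second a scaled Bose--Einstein entropy. Direct computation shows
\begin{equation}\label{eq:deriv}
\begin{gathered}
\varphi'(x)=\alpha\ln\frac1x+\nu\ln\Big(1+\frac\xi x\Big),\qquad -\varphi''(x)=\frac\alpha x+\frac{\mu}{x(x+\xi)},\\
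\varphi(x)-x\varphi'(x)=\alpha x+\mu\ln\Big(1+\frac x\xi\Big).
\end{gathered}
\end{equation}
The trace of a concave scalar function is a concave matrix function, so $R$ is concave. On $\calX$ it is nonnegative and, for fixed $K$, nondecreasing in $\Delta$. For $X\succeq0$, $X'\succ0$ and $Z\in\Sym^h$ define
\[
D(X,X')=R(X')+\ip{\varphi'(X')}{X-X'}-R(X)\ge0,\qquad f_R(Z)=\max_{X\in\calX}\ \ip XZ+R(X).
\]
The regularized objective is $F_R(y)=\psi(y)+f_R(\calB(y))\ge F(y)$.

\begin{lemma}\label{L:smooth}
The function $f_R$ is convex and differentiable, and $X_Z:=\nabla f_R(Z)$ is a positive definite element of $\calX$. For all $X\in\calX$,
\begin{align}
f_R(Z)&=\ip XZ+R(X)+D(X,X_Z),\label{eq:ident}\\
f_R(Z)&\ge\lmax(Z)+\mu\ln\det(I+X_Z/\xi).\label{eq:logdet}
\end{align}
\end{lemma}
\begin{proof}
Since $\varphi'$ is a decreasing bijection from $(0,\infty)$ onto $\R$, there is a unique $t$ for which $X_Z=(\varphi')^{-1}(tI-Z)$ has trace one. Substituting $Z=tI-\varphi'(X_Z)$ gives
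\[
\ip{X_Z}{Z}+R(X_Z)=\ip XZ+R(X)+D(X,X_Z).
\]
So $X_Z$ is the maximizer, unique by strict concavity, and hence the gradient of $f_R$. This proves \eqref{eq:ident}. By \eqref{eq:deriv} the maximum equals $t+\alpha+\mu\ln\det(I+X_Z/\xi)$. Finally $t\ge\lmax(Z)$, because $\varphi'\ge0$ on $(0,1]$.
\end{proof}

The regularizer may be much larger than $\Delta$ on $\calX$. If the guess $K$ is large enough, this only happens at poor aggregates.

\begin{lemma}\label{L:bias}
For all $X\in\calX$ we have $R(X)\le\frac{\Delta}{12}+\frac{\gamma_K}2$. If \eqref{eq:P} is of type $(r,\gamma)$ and $K\ge N(r,\gamma)$, or if $\gamma_K\le\eps/8$, then
\begin{equation}\label{eq:bias}
R(X)\le\tfrac12\big(F^*-\Phi(X)\big)+\tfrac14\Delta\qquad\text{for all }X\in\calX .
\end{equation}
\end{lemma}
\begin{proof}
The von Neumann term is at most $\alpha\ln(eh)\le\Delta/16$. For $S\succ0$, bound the Bose--Einstein term by its tangent at $\xi(e^{S/\nu}-I)^{-1}$, where its gradient is $S$. By \eqref{eq:deriv} this gives
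\begin{equation}\label{eq:tangent}
R(X)\le\frac\Delta{16}+\ip SX+\mu\sum_{i=1}^h\ln\Big(1+\frac1{e^{\lambda_i(S)/\nu}-1}\Big).
\end{equation}
The eigenvalues $\lambda_i(S)\ge\nu\Lambda$ together contribute at most $h/(e^\Lambda-1)\le1$ to the sum. The choice $S=\nu\Lambda I$ and $\mu\le\Delta/100$ yield the first claim. For $\gamma_K\le\eps/8\le\Delta/4$ this implies \eqref{eq:bias}.

Now let $K\ge N(r,\gamma)$, so that $r\le\sqrt K$ and $\gamma\ge\gamma_K=2\nu\Lambda$. Put $\bar S=\lmax(\calB(\bar y))I-\calB(\bar y)$. From $\Phi(X)\le F(\bar y)-\ip{\bar S}X$ we get $\ip{\bar S}X\le F^*-\Phi(X)+\Delta/8$. Take $S=\frac12\bar S+\mu I$. At most $r$ of its eigenvalues are below $\nu\Lambda$. Each of these contributes at most $\ln(1+\nu/\mu)\le\ln(101L^2/\eps)\le5\Lambda$ to the sum in \eqref{eq:tangent}. Hence
\[
R(X)\le\tfrac12\big(F^*-\Phi(X)\big)+\tfrac18\Delta+\mu(2+5\sqrt K\Lambda),
\]
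and the last term is at most $7\Delta/100$.
\end{proof}

Three lower bounds on $D$ will be needed. For $W\succ0$ with eigenvalues $w_i$, and $\Xi\in\Sym^h$ written in an orthonormal eigenbasis of $W$, define the norm
\[
\|\Xi\|_W^2=\mu\sum_{i,j}\frac{\Xi_{ij}^2}{\max\{w_i,w_j\}\,(\min\{w_i,w_j\}+\xi)} .
\]

\begin{lemma}\label{L:div}
Let $X,X'\succ0$ and let $\theta_1,\dots,\theta_h$ be the eigenvalues of $(X'+\xi I)^{-\frac12}(X+\xi I)(X'+\xi I)^{-\frac12}$. Then
\begin{enumerate}
\item[(a)] $D(X,X')\ge\alpha\|X^{\frac12}-X'^{\frac12}\|_F^2$,
\item[(b)] $D(X,X')\ge\mu\sum_i(\theta_i-1-\ln\theta_i)$,
\item[(c)] $D(X,X')\ge\frac12\|X-X'\|_W^2$ whenever $X\preceq W$ and $X'\preceq W$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $(x_i,u_i)$ and $(x_j',u_j')$ be the eigenpairs of $X$ and $X'$. The von Neumann term contributes $\alpha\sum_{i,j}\ip{u_i}{u_j'}^2(x_i\ln(x_i/x_j')-x_i+x_j')$ to $D$. By $\ln(x/x')\ge2(1-\sqrt{x'/x})$ this is at least $\alpha\sum_{i,j}\ip{u_i}{u_j'}^2(\sqrt{x_i}-\sqrt{x_j'})^2$, which is the right hand side.

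(b) By \eqref{eq:deriv}, $R(X)-\mu\ln\det(X+\xi I)$ is concave. So $D$ is at least the Bregman divergence of $-\mu\ln\det(X+\xi I)$, which is the right hand side.

(c) Let $\Xi=X-X'$ and let $Y$ lie on the segment between $X'$ and $X$, so $Y\preceq W$. The expression $\tr(M\Xi M'\Xi)$ is monotone in $M\succeq0$ and in $M'\succeq0$. Dropping the von Neumann term therefore gives
\[
-\nabla^2R(Y)[\Xi,\Xi]\ge\nu\int_0^\xi\tr\big[((Y+uI)^{-1}\Xi)^2\big]\,du\ge\nu\sum_{i,j}\Xi_{ij}^2\int_0^\xi\frac{du}{(w_i+u)(w_j+u)} .
\]
For $w_i\ge w_j$ we have $w_i+u\le\frac{w_i}{w_j}(w_j+u)$, so the last integral is at least $\xi/(w_i(w_j+\xi))$. Taylor's formula completes the proof.
\end{proof}

\section{One Low Rank Preconditioner for an Entire Path}\label{S:path}

In \cite{H} the preconditioner is rebuilt for each KKT system, because the scaling matrix changes. We now show that one matrix is good for all iterates of a suitable descent sequence, although their eigenvectors move. Let $q$ be the least power of two with
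\begin{equation}\label{eq:q}
q\ge10^7K\Lambda^3\ell^6,\qquad\text{where }\ell=\log_2(2q).
\end{equation}
Since $\ln K\le\Lambda$, we have $\ell=O(\Lambda)$ and $q=O(K\Lambda^9)$.

Positive definite matrices $X_i,Y_i\in\calX$, $i=0,\dots,q-1$, will be called a \emph{$\Delta$-path} if there are numbers $a_0\ge\dots\ge a_{q-1}\ge a_0-\Delta$ with
\begin{equation}\label{eq:path}
D(X_j,X_i)\le a_i-a_j\quad(i<j),\qquad D(Y_i,X_i)\le\frac\Delta q,\qquad \mu\ln\det(I+X_0/\xi)\le\Delta .
\end{equation}
The $X_i$ will be iterates with objective values $a_i$, and the $Y_i$ will be nearby trial points.

\subsection{A Common Majorant}

\begin{theorem}\label{T:majorant}
For every $\Delta$-path there is a matrix $W$ with $X_i\preceq W$ and $Y_i\preceq W$ for all $i$, such that $\tr W\le68\,\ell^2\Lambda$ and at most $6\ell^3\Delta/\mu$ eigenvalues of $W$ exceed $11\xi$.
\end{theorem}
\begin{proof}
Arrange the matrices in a tree with root $X_0$. The parent of $Y_i$ is $X_i$. The parent of $X_i$, $i>0$, is $X_{i'}$, where $i'$ arises from $i$ by clearing the lowest nonzero binary digit. The depth is at most $\ell$. For an edge $\epsilon$ with child $Y$ and parent $Y'$ put $D_\epsilon=D(Y,Y')$.

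For each of the $\ell-1$ digit positions, the intervals $(i',i]$ belonging to it are disjoint. By \eqref{eq:path} their edges contribute at most $\Delta$ in total, and so do the edges to the $Y_i$. Thus $\sum_\epsilon D_\epsilon\le\ell\Delta$.

\emph{A majorant of small trace.} Put $E_\epsilon=Y^{\frac12}-Y'^{\frac12}$. The square root of each node is the sum of $X_0^{\frac12}$ and at most $\ell$ of the $E_\epsilon$. Symmetric matrices satisfy $(\sum_{j=1}^kM_j)^2\preceq k\sum_{j=1}^kM_j^2$. So every node is majorized by
\[
W_1=(\ell+1)\Big(X_0+\sum_\epsilon E_\epsilon^2\Big).
\]
Lemma~\ref{L:div}(a) gives $\tr W_1\le(\ell+1)(1+\ell\Delta/\alpha)\le34\,\ell^2\Lambda$.

\emph{A majorant with few large eigenvalues.} For $\theta>1+1/\ell$ we have $\theta-1-\ln\theta\ge1/(4\ell^2)$. By Lemma~\ref{L:div}(b), at most $4\ell^2D_\epsilon/\mu$ of the numbers $\theta_i$ of an edge exceed $1+1/\ell$. Hence
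\[
Y+\xi I\preceq(1+\tfrac1\ell)(Y'+\xi I)+M_\epsilon\qquad\text{with }M_\epsilon\succeq0,\quad\rank M_\epsilon\le4\ell^2D_\epsilon/\mu .
\]
By \eqref{eq:path} at most $2\Delta/\mu$ eigenvalues of $X_0$ exceed $\xi$. So $X_0\preceq\xi I+M_0$ for some $M_0\succeq0$ of at most this rank. Following the path from the root and using $(1+1/\ell)^\ell\le e$, every node is majorized by
\[
W_2=e\Big(2\xi I+M_0+\sum_\epsilon M_\epsilon\Big).
\]
At most $(2+4\ell^3)\Delta/\mu$ eigenvalues of $W_2$ exceed $2e\xi$.

\emph{Combining both.} Let $W=2(W_1^{-1}+W_2^{-1})^{-1}$. Every node $Y$ satisfies $Y^{-1}\succeq W_1^{-1}$ and $Y^{-1}\succeq W_2^{-1}$, hence $Y\preceq W$. The two bounds follow from $W\preceq2W_1$, $W\preceq2W_2$ and $4e<11$.
\end{proof}

Let $P$ be the projector onto the eigenvectors of $W$ with eigenvalue above $11\xi$. In the eigenbasis of $W$, the matrix $\Xi-P\Xi P$ is supported on pairs with $\min\{w_i,w_j\}\le11\xi$. For these pairs the denominator in $\|\cdot\|_W^2$ is at most $12\xi(w_i+w_j)$. The Cauchy--Schwarz inequality gives, for all $\Xi,A\in\Sym^h$,
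\begin{equation}\label{eq:split}
\ip{\Xi-P\Xi P}{A}^2\le\|\Xi\|_W^2\,\frac{12\xi}{\mu}\sum_{i,j}(w_i+w_j)A_{ij}^2=\frac{24}{\nu}\,\|\Xi\|_W^2\,\tr(WA^2).
\end{equation}
Outside the block $P\Sym^hP$ the curvature is thus governed by $1/\nu$, which does not grow as $\Delta$ decreases. This block plays the part of the columns selected by products of eigenvalues in \cite[\S3.2]{H}. The matrices $W$ and $P$ are needed only in the analysis.

\subsection{Counting New Directions}

The splitting \eqref{eq:split} limits how often a path can produce a subgradient far from the span of the earlier ones.

\begin{theorem}\label{T:count}
For every $\Delta$-path there is an $i\in\{1,\dots,q-1\}$ with
\[
\dist\big(B^\top Y_i,\ \spn\{B^\top Y_j\colon j<i\}\big)\le\beta:=\tfrac1{25}\sqrt{q\Delta}.
\]
\end{theorem}
\begin{proof}
Suppose not. Put $n=q-1$, $\Xi_i=Y_i-Y_{i-1}$ and $V=[B^\top\Xi_1,\dots,B^\top\Xi_n]$. Each column of $V$ has distance more than $\beta$ from the span of the preceding ones. Hence $n\le m$ and
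\begin{equation}\label{eq:vol}
\prod_{i=1}^ns_i(V)=\sqrt{\det V^\top V}>\beta^n .
\end{equation}
Take $W$ and $P$ as above. Writing $\Xi_i=(Y_i-X_i)+(X_i-X_{i-1})+(X_{i-1}-Y_{i-1})$, Lemma~\ref{L:div}(c) and \eqref{eq:path} give $\sum_i\|\Xi_i\|_W^2\le18\Delta$. Let $E$ have the columns $B^\top(\Xi_i-P\Xi_iP)$. Then
\[
d:=\rank(V-E)\le(\rank P)^2\le3.6\cdot10^5K\Lambda^2\ell^6 .
\]
By \eqref{eq:q} this implies $n-d\ge q/2\ge7d\Lambda$. Put
\[
\Gamma=\Big(\frac{24}\nu\cdot18\Delta\cdot\tr W\Big)^{\frac12}\le250\,\ell\Lambda\sqrt{\Delta/\gamma_K}.
\]

Apply \eqref{eq:split} with $A=Bv$ for unit vectors $v$. Since $A^2\preceq L^2I$, column $i$ of $E$ has squared norm at most $\frac{24}\nu\|\Xi_i\|_W^2L^2\tr W$. So $\|E\|_F\le L\Gamma$.

By the polar decomposition, $\|E\|_*=\sum_i\ip{\Xi_i-P\Xi_iP}{Bv_i}$ for some orthonormal $v_1,\dots,v_n\in\R^m$. Completing these to an orthonormal basis shows $\sum_i(Bv_i)^2\preceq\sum_jA_j^2\preceq\sigma^2I$. So \eqref{eq:split} and the Cauchy--Schwarz inequality give $\|E\|_*\le\sigma\Gamma$.

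We have $s_{d+i}(V)\le s_i(E)$. Therefore the geometric mean of $s_{d+1}(V),\dots,s_n(V)$ is at most
\[
\min\Big\{\frac{L\Gamma}{\sqrt{n-d}},\frac{\sigma\Gamma}{n-d}\Big\}\le2\Gamma\sqrt{q\gamma_q}\le500\,\ell\Lambda\,\frac Kq\sqrt{q\Delta}\le\frac\beta2 .
\]
Here $\gamma_q$ is defined like $\gamma_K$, and $\gamma_q\le(K/q)^2\gamma_K$ because $q\ge K$. The first $d$ singular values are at most $\|V\|_F\le2L\sqrt q=\beta\cdot50L/\sqrt\Delta\le2^{7\Lambda}\beta$, where $\Delta\ge\eps/2$ was used. The product in \eqref{eq:vol} is thus at most $2^{7d\Lambda-(n-d)}\beta^n\le\beta^n$, a contradiction.
\end{proof}

\section{A Deterministic Subspace Method}\label{S:method}

\subsection{Halving the Error Level}

The method maintains a growing subspace $U_k\subseteq\R^m$ with orthogonal projector $P_k$ and complement $Q_k=I-P_k$. It multiplies $B$ with each new basis vector, so the low rank matrix $BP_k$ is known explicitly.

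Each iteration solves two problems that involve only $BP_k$. The first restricts $y$ to $U_k$ and produces a monotone sequence. The second allows $y$ to leave $U_k$ at a quadratic price and finds the directions required by $\psi$.

\begin{algorithm}[One stage for given $K$ and $\Delta$]\label{A:stage}\upshape\quad\\
\textbf{Input:} a point $\hat y$ with $\psi(\hat y)<\infty$, and the parameters \eqref{eq:param} and \eqref{eq:q}.\\
\textbf{Output:} a candidate and an aggregate.
\begin{enumerate}
\item Set $U_0=\spn\{\hat y\}$, $T=5q$ and $\omega=(q/25)^2$.
\item For $k=0,\dots,T$ do:
\begin{enumerate}
\item Compute $y_k=\argmin_{y\in U_k}F_R(y)$ and $X_k=\nabla f_R(\calB(y_k))$. If $k=T$ go to step 3.
\item Compute $z_k=\argmin_{y\in\R^m}\ \psi(y)+\frac\omega2\|Q_ky\|^2+f_R(\calB(P_ky))$ and $X_k^+=\nabla f_R(\calB(P_kz_k))$.
\item Set $U_{k+1}=U_k+\spn\{z_k,B^\top X_k,B^\top X_k^+\}$.
\end{enumerate}
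\item Return $y_T$ and a maximizer $\bar X$ of $\Phi$ over the convex hull of $X_0^+,\dots,X_{T-1}^+$.
\end{enumerate}
\end{algorithm}

A stage needs at most $25q+1$ multiplications. No further ones are needed for step~3 or for evaluating $F(y_T)-\Phi(\bar X)$. If $\psi(y)=\frac12\|y\|^2+\ip by$, the problem in (b) separates, and both problems have at most $3k+1$ essential variables.

\begin{theorem}\label{T:stage}
If \eqref{eq:bias} holds and $F_R(\hat y)\le F^*+\Delta$, then Algorithm~\ref{A:stage} returns a pair with $F_R(y_T)\le F^*+\Delta/2$ and $F(y_T)-\Phi(\bar X)\le\Delta$.
\end{theorem}
\begin{proof}
Put $a_k=F_R(y_k)$, so $F^*+\Delta\ge a_0\ge\dots\ge a_T\ge F^*$. Define
\[
\calL(y,X)=\psi(y)+\ip X{\calB(y)}+R(X).
\]
We use the following standard fact twice. If $z$ minimizes the sum of a strongly convex function of modulus one and a differentiable convex function, it remains the minimizer when the latter is linearized at $z$. The linearized objective then grows at least like $\frac12\|y-z\|^2$.

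\emph{Optimality conditions.} For step (a) this gives
\begin{equation}\label{eq:opta}
\calL(y,X_k)\ge a_k+\tfrac12\|y-y_k\|^2\qquad(y\in U_k).
\end{equation}
Taking $y=y_j$ and using \eqref{eq:ident} yields
\begin{equation}\label{eq:pyth}
D(X_k,X_j)+\tfrac12\|y_k-y_j\|^2\le a_j-a_k\qquad(j\le k).
\end{equation}
Denote the optimal value in step (b) by $a_k-\delta_k$, and put $g_k=Q_k(B^\top X_k^+-\omega z_k)$. Then $g_k\in U_{k+1}\cap U_k^\perp$, so the $g_k$ are pairwise orthogonal. The linearization of the objective of (b) at $z_k$ is $\calL(y,X_k^+)-\ip{g_k}y-\frac\omega2\|Q_kz_k\|^2$. Hence
\begin{equation}\label{eq:optb}
\calL(y,X_k^+)\ge a_k-\delta_k+\tfrac\omega2\|Q_kz_k\|^2+\ip{g_k}{y}+\tfrac12\|y-z_k\|^2\qquad(y\in\R^m).
\end{equation}
Taking $y=y_k$ and using \eqref{eq:ident} yields
\begin{equation}\label{eq:dlow}
D(X_k^+,X_k)+\tfrac\omega2\|Q_kz_k\|^2+\tfrac12\|z_k-y_k\|^2\le\delta_k .
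\end{equation}
Since $z_k\in U_{k+1}$, \eqref{eq:opta} and the definition of $f_R$ show
\[
a_{k+1}\le\calL(z_k,X_{k+1})\le a_k-\delta_k-\tfrac\omega2\|Q_kz_k\|^2+\ip{Q_kB^\top X_{k+1}}{Q_kz_k},
\]
and therefore
\begin{equation}\label{eq:dup}
\delta_k\le a_k-a_{k+1}+\tfrac1{2\omega}\|Q_kB^\top X_{k+1}\|^2 .
\end{equation}

\emph{Three kinds of steps.} Put $\eta=\Delta/q=\beta^2/\omega$. Call $k<T$ a \emph{descent step} if $a_k-a_{k+1}>\eta/2$. There are at most $2q$ of these.

Call $k<T$ an \emph{exploring step} if some $Y_k\in\{X_{k+1},X_k^+\}$ satisfies $D(Y_k,X_k)\le\eta$ and $\|Q_kB^\top Y_k\|>\beta$. Suppose there were $q$ exploring steps $k_0<\dots<k_{q-1}$ of equal parity. By \eqref{eq:logdet}, $\mu\ln\det(I+X_{k_0}/\xi)\le a_{k_0}-F(y_{k_0})\le\Delta$. Together with \eqref{eq:pyth} this shows that the pairs $X_{k_i},Y_{k_i}$ form a $\Delta$-path. For $j<i$ we have $B^\top Y_{k_j}\in U_{k_j+2}\subseteq U_{k_i}$, while $B^\top Y_{k_i}$ has distance more than $\beta$ from $U_{k_i}$. This contradicts Theorem~\ref{T:count}. So there are fewer than $2q$ exploring steps.

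As $T=5q$, there is a set $J$ of $q$ steps of neither kind. Let $k\in J$. Then $D(X_{k+1},X_k)\le\eta/2$ by \eqref{eq:pyth}, so $\|Q_kB^\top X_{k+1}\|\le\beta$, and \eqref{eq:dup} gives $\delta_k\le\eta$. Now \eqref{eq:dlow} gives $D(X_k^+,X_k)\le\eta$, so $\|Q_kB^\top X_k^+\|\le\beta$. It also gives $\omega\|Q_kz_k\|\le\sqrt2\beta$. With \eqref{eq:pyth} we obtain
\[
\|g_k\|\le\tfrac52\beta,\qquad\|z_k-y_0\|\le\sqrt{2\eta}+\sqrt{2\Delta}\le2\sqrt\Delta\qquad(k\in J).
\]

\emph{Aggregation.} Let $\tilde X,\tilde g,\tilde z$ be the averages of $X_k^+,g_k,z_k$ over $J$. By orthogonality, $\|\tilde g\|\le\frac52\beta/\sqrt q=\sqrt\Delta/10$ and $\ip{\tilde g}{y_0}=0$. Averaging \eqref{eq:optb} and using concavity of $\calL$ in $X$ gives
\[
\calL(y,\tilde X)\ge a_T-\eta+\ip{\tilde g}{y-y_0}+\tfrac12\|y-\tilde z\|^2 .
\]
Minimizing over $y$ results in
\[
\Phi(\tilde X)+R(\tilde X)\ge a_T-\eta-\|\tilde g\|\,\|\tilde z-y_0\|-\tfrac12\|\tilde g\|^2\ge a_T-\tfrac14\Delta .
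\]
With \eqref{eq:bias} this becomes $(a_T-F^*)+\frac12(F^*-\Phi(\tilde X))\le\frac12\Delta$. Both summands are nonnegative. The claims follow, because $F(y_T)\le a_T$ and $\Phi(\bar X)\ge\Phi(\tilde X)$.
\end{proof}

\subsection{The Complete Method}

The duality gap is available after each stage, so the guess $K$ can be found by doubling.

\begin{algorithm}[Solving the subproblem]\label{A:main}\upshape\quad\\
\textbf{Input:} $\psi$, $B_0$, oracles for $B$ and $B^\top$, the bounds $L$ and $\sigma$, and a precision $\eps\le L^2$.\\
\textbf{Output:} $y$ and $X\in\calX$ with $F(y)-\Phi(X)\le\eps$.\\
For $K=1,2,4,\dots$ do:
\begin{enumerate}
\item Set $y\gets y^\circ$ and $\Delta\gets2L^2$.
\item While $\Delta>\eps/2$, let $(y,X)$ be the output of Algorithm~\ref{A:stage} for $\hat y=y$, and halve $\Delta$.
\item If $F(y)-\Phi(X)\le\eps$, return $(y,X)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{T:main}
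Algorithm~\ref{A:main} terminates on every instance of \eqref{eq:P}. For every pair $(r,\gamma)$ such that the instance is of type $(r,\gamma)$, the number of multiplications by $B$ and $B^\top$ is
\[
O\bigg(\Big(r^2+\min\Big\{\frac{L}{\sqrt\gamma},\Big(\frac{\sigma^2}{\gamma}\Big)^{1/3}\Big\}\Big)\ln^{10}\Big(2+\frac{hL^2}{\eps}\Big)\bigg).
\]
\end{theorem}
\begin{proof}
Let $K\ge\min\{N(r,\gamma),L\sqrt{8/\eps}\}$. By Lemma~\ref{L:bias}, \eqref{eq:bias} holds in every stage for this $K$. For $\Delta=2L^2$, the first claim of that lemma and \eqref{eq:start} give
\[
F_R(y^\circ)\le F^*+\tfrac12L^2+\tfrac16L^2+\tfrac12L^2\le F^*+\Delta .
\]
Halving $\Delta$ does not increase $F_R$. So Theorem~\ref{T:stage} applies to all stages by induction. The last stage has $\Delta\le\eps$, and the algorithm stops.

Consequently all values of $K$ that are tried satisfy $K\le2N(r,\gamma)$ and $K\le6L/\sqrt\eps$. The latter gives $\Lambda=O(\ln(2+hL^2/\eps))$. Each $K$ requires $O(\Lambda)$ stages of $O(K\Lambda^9)$ multiplications. Summing over $K$ proves the bound.
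\end{proof}

For polyhedral models, that is, for diagonal $B_0$ and $A_i$, the term $r^2$ improves to $r$. To see this, replace $\sqrt K$ by $K$ in the definition of $\mu$ and in the proof of Lemma~\ref{L:bias}, which then only needs $K\ge r$ and $\gamma_K\le\gamma$. All iterates as well as $W$ and $P$ are diagonal. So the proof of Theorem~\ref{T:count} has $d\le\rank P\le600K\Lambda\ell^3$, and nothing else changes.

Since $h$ enters only logarithmically, the method may also be applied to a full eigenvalue optimization problem. Without assumptions on the spectrum, smoothing \cite{Ne} needs $\tilde O(L\rho/\eps)$ multiplications when started at distance $\rho$ from a minimizer. A gap at a single minimizer gives the rates of smooth optimization, or better, from the first iteration on.

\begin{corollary}\label{C:outer}
Let $f(y)=\psi_0(y)+\lmax(\calB(y))$ with a known proper closed convex function $\psi_0$. Let $f^*$ be its minimum and $Y^*$ its nonempty set of minimizers. Let $\hat y$ and $\rho>0$ be given.
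\begin{enumerate}
\item[(a)] Suppose some $y^*\in Y^*$ has $\|y^*-\hat y\|\le\rho$ and $\lambda_{r+1}(\calB(y^*))\le\lmax(\calB(y^*))-\gamma$. Then a point with $f(y)\le f^*+\eps$ can be found with
\[
\tilde O\Big(r^2+\min\Big\{\frac{L\rho}{\sqrt{\gamma\eps}},\Big(\frac{\sigma^2\rho^2}{\gamma\eps}\Big)^{1/3}\Big\}\Big)
\]
multiplications.
\item[(b)] Suppose all minimizers have this gap and $\dist(\hat y,Y^*)\le\rho$. Suppose also that, for a known $a>0$, we have $f(y)-f^*\ge\frac a2\dist(y,Y^*)^2$ whenever $f(y)\le f^*+a\rho^2/8$. Then $\tilde O(N(r,a\gamma))$ multiplications suffice, with polylogarithmic dependence on $1/\eps$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $u=\eps/(16\rho^2)$ and $F(y)=f(y)+\frac u2\|y-\hat y\|^2$. In the variable $\sqrt u\,y$ this is an instance of \eqref{eq:P} with bounds $L/\sqrt u$ and $\sigma/\sqrt u$. Since $f^*\le F^*\le F(y^*)\le f^*+\eps/32$, the point $y^*$ satisfies \eqref{eq:type} for precision $\eps/2$. Theorem~\ref{T:main} yields $f(y)\le F^*+\eps/2\le f^*+\eps$ at the stated cost.

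(b) Part (a) with precision $a\rho^2/8$ costs $\tilde O(N(r,a\gamma))$ and gives $\dist(y,Y^*)\le\rho/2$. Repeat from $y$ with $\rho/2$ until the precision is at most $\eps$.
\end{proof}

\section{A Lower Bound for Randomized Methods}\label{S:lower}

Random subspaces performed poorly in \cite{H}. We now show that in the worst case no use of randomness can improve on \eqref{eq:N}. Both terms come from the difficulty of finding a null vector of a Gaussian matrix.

Three known facts on standard Gaussian matrices are used. An $n\times n$ matrix $\hat G$ satisfies $\Prob\{s_n(\hat G)\le t/\sqrt n\}\le2.35\,t$ \cite[Th.~3.3]{SST}. An $(n-2)\times n$ matrix $G$ with $n\ge4$ satisfies $\Prob\{\|G\|>3\sqrt n\}\le e^{-n/2}$ and $\mathbb E\|G^\dagger\|_F^2=n-2$ \cite[Prop.~10.1--10.3]{HMT}.

\begin{lemma}\label{L:null}
Let $n\ge40$ and let $G$ be a standard Gaussian $(n-2)\times n$ matrix. If a randomized algorithm computes a unit vector $v$ from at most $n/4$ multiplications by $G$ or $G^\top$, then $\Prob\{\|Gv\|\le t/\sqrt n\}\le3\sqrt t$ for all $t>0$.
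\end{lemma}
\begin{proof}
Append the multiplication $Gv$, so there are at most $k=\lfloor n/4\rfloor+1$ queries. We reveal extra information so as to maintain a subspace $\calV\subseteq\R^n$ and orthonormal $u_1,\dots,u_j\in\R^{n-2}$, such that $G\calV\subseteq\spn\{u_i\}$ and all $g_i=G^\top u_i$ are known. Products with vectors from $\calV$ or $\spn\{u_i\}$ are then known, so we may take each query to be a unit vector orthogonal to the respective space.

By rotational invariance and induction, the block of $G$ between the two orthogonal complements is standard Gaussian, given everything revealed. The process therefore evolves as follows.
\begin{itemize}
\item A query $G^\top u$ sets $u_{j+1}=u$, and $g_{j+1}$ is standard Gaussian in $\calV^\perp$.
\item A query $Gx$ adds $x$ to $\calV$ and returns $\sum_{i\le j}\ip{g_i}xu_i+\theta u_{j+1}$. We also reveal $g_{j+1}=\theta x+g$. Here $\theta^2$ is $\chi^2$ distributed with $n-2-j$ degrees of freedom, $u_{j+1}$ is a uniform unit vector orthogonal to $u_1,\dots,u_j$, and $g$ is standard Gaussian in the new $\calV^\perp$. These three are independent.
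\end{itemize}
At the end $v\in\calV$, so the event in question is $\mathcal E=\{\sum_i\ip{g_i}v^2\le t^2/n\}$.

Let $\hat\Prob$ be the law of the same process when each $\theta^2$ has two more degrees of freedom. It can be realized with a standard Gaussian $n\times n$ matrix $\hat G$. Run the scheme above on $\hat G$ with its own orthonormal vectors $\hat u_i\in\R^n$, choosing any admissible $\hat u_{j+1}$ for a query of the first kind. Pass $\theta$ and $g_{j+1}$ to the algorithm, and draw $u_{j+1}$ independently for a query of the second kind. In this realization $\sum_i\ip{g_i}v^2=\|\hat Gv\|^2\ge s_n(\hat G)^2$. Hence $\hat\Prob(\mathcal E)\le2.35\,t$.

The density $d\Prob/d\hat\Prob$ is the product of the factors $(n-2-j)/\theta^2$ over the queries of the second kind. Under $\hat\Prob$ each factor has conditional second moment $(n-2-j)/(n-4-j)$. The second moment of the density is therefore at most
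\[
\prod_{j=0}^{k-1}\frac{n-2-j}{n-4-j}=\frac{(n-2)(n-3)}{(n-2-k)(n-3-k)}\le3 .
\]
The Cauchy--Schwarz inequality gives $\Prob(\mathcal E)\le\sqrt{3\cdot2.35\,t}\le3\sqrt t$.
\end{proof}

\begin{theorem}\label{T:lower}
Let $r\ge1$, $\gamma>0$ and $0<L\le\sigma$ be such that $N=N(r,\gamma)$ exceeds a suitable absolute constant, and let $\eps\le L^2N^{-10}$. Consider the instances of \eqref{eq:P} with $m,h\le N$ and $\psi(y)=\frac12\|y\|^2+\ip by$ that satisfy \eqref{eq:norms}, and \eqref{eq:type} at the minimizer. Any randomized algorithm that returns, on each of them, a point with $F(y)\le F^*+\eps$ with probability at least $2/3$ needs more than $10^{-4}N$ multiplications in the worst case.
\end{theorem}
\begin{proof}
Let $G$ be as in Lemma~\ref{L:null}, with $n\ge N/2500$ chosen below. Write the first unit vector as $e_1=p_\infty+G^\top x$ with $Gp_\infty=0$. For $\kappa>0$ put $p_\kappa=(I+\kappa G^\top G)^{-1}e_1$.

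By rotational invariance, $\mathbb E\|x\|^2=\mathbb E\|G^\dagger\|_F^2/n\le1$. The kernel of $G$ is a uniformly distributed plane, so $\Prob\{\|p_\infty\|^2\le t\}=1-(1-t)^{(n-2)/2}\le nt/2$. Thus with probability at least $0.98$,
\begin{equation}\label{eq:good}
\|G\|\le3\sqrt n,\qquad\|x\|\le10,\qquad\|p_\infty\|\ge\frac1{10\sqrt n}.
\end{equation}
In this event $\|G\|_F\le3n$, $\|p_\kappa\|\ge\|p_\infty\|$ and $\|Gp_\kappa\|\le\|x\|/\kappa$.

We construct an instance with $\psi(y)=\frac12\|y\|^2-s\ip{e_1}y$ in which each multiplication costs one product with $G$ or $G^\top$. Under \eqref{eq:good} it will be admissible, its minimizer will be $sp_\kappa$ for some $\kappa\in[10^5n,\infty]$, and $2\eps\le s^2n^{-4}$ will hold.

\emph{Case $r^2\ge N/2$.} Let $h=r$ and $n=\lfloor r^2/2\rfloor$. Let $\mathcal J$ be a linear isometry from $\R^{n-2}$ into the matrices of trace zero in $\Sym^r$ with the Frobenius norm. Put
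\[
\calB(y)=c\,\mathcal J(Gy),\qquad c=\frac L{3n},\qquad s=\frac c{10r}.
\]
Then $\sum_i\|A_i\|_F^2=c^2\|G\|_F^2\le L^2$, which implies \eqref{eq:norms}. The gap condition holds because $h=r$. The matrix $X=\frac1rI+\frac1{10r}\mathcal J(x)$ lies in $\calX$. It is a subgradient of $\lmax$ at $\calB(sp_\infty)=0$, and $sp_\infty-se_1+B^\top X=0$. So $sp_\infty$ is the minimizer. Finally $s^2n^{-4}\ge L^2/(900N^7)\ge2\eps$.

\emph{Case $M:=N-r^2>N/2$.} Let $n=\lfloor M/1000\rfloor$, $h=n-1$ and
\[
\calB(y)=\begin{bmatrix}0&c\,(Gy)^\top\\ c\,Gy&-\gamma I\end{bmatrix},\qquad c^2=10^5\gamma n,\qquad s=\frac\gamma{2L}.
\]
Here $c^2\|G\|^2\le\gamma M^2\le L^2$ and $\|\sum_iA_i^2\|=c^2\|G\|_F^2\le\gamma M^3\le\sigma^2$, so \eqref{eq:norms} holds. The largest eigenvalue is $-\frac\gamma2+(\frac{\gamma^2}4+c^2\|Gy\|^2)^{\frac12}\ge0$, and all others are at most $-\gamma$. Setting the gradient of $F$ to zero shows that the minimizer is $y^*=sp_\kappa$ with
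\[
\kappa=c^2\big(\tfrac{\gamma^2}4+c^2\|Gy^*\|^2\big)^{-\frac12}.
\]
Since $c\|Gy^*\|\le Ls=\gamma/2$, we get $\kappa\ge c^2/\gamma=10^5n$. The definition of $M$ and $L\le\sigma$ imply $\gamma\ge L^2/M^3$. Hence $s^2n^{-4}\ge L^2/(4M^6n^4)\ge2\eps$.

\emph{Conclusion.} Suppose that $10^{-4}N\le n/4$ multiplications suffice. Run the algorithm on the random instance, stopping it after this number. With probability at least $0.98\cdot\frac23$, \eqref{eq:good} holds and the output $y$ is $\eps$-optimal. Strong convexity then gives $\|y/s-p_\kappa\|\le n^{-2}$. For $n\ge10^8$ it follows that
\[
\frac{\|Gy\|}{\|y\|}\le\Big(\frac{10^{-4}}n+\frac3{n^{3/2}}\Big)\,20\sqrt n\le\frac{0.01}{\sqrt n}.
\]
By Lemma~\ref{L:null} this has probability at most $0.3$, a contradiction.
\end{proof}

For $\eps=L^2N^{-10}$, Theorem~\ref{T:main} solves all instances of this class with $O(N\ln^{10}N)$ multiplications. So the two bounds agree up to a polylogarithmic factor for every choice of $r$, $\gamma$, $L$ and $\sigma$.

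\section{Conclusions}\label{S:concl}

At high precision, the worst case number of multiplications for the conic bundle subproblem is, up to logarithms, the dimension of the active block plus a term that depends on the distance to the inactive eigenvalues. As long as the norm bounds stay the same, inactive directions in the cutting model cost only a logarithmic factor. This supports the suggestion in \cite{H} that iterative solvers can afford larger models, and it shows that deterministically chosen subspaces are sufficient.

The results count multiplications only. The auxiliary convex problems are taken to be solved exactly, and no running time or numerical performance is claimed. The constants and the power of the logarithm were not optimized. It remains open whether path following with the usual logarithmic barrier and the preconditioner of \cite{H} attains a comparable bound. Theorem~\ref{T:majorant} suggests that such a method should keep its preconditioning subspace from one KKT system to the next.

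\begin{thebibliography}{99}\small
\bibitem{AL} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.} 48 (1986), 499--523.
\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity of linear regression. COLT 2020, arXiv:1911.02212.
\bibitem{CZ} H.-M.~Chiu and R.~Y.~Zhang. Well-conditioned primal-dual interior-point method for accurate low-rank semidefinite programming. arXiv:2407.14013.
\bibitem{DFXY} L.~Ding, Y.~Fei, Q.~Xu and C.~Yang. Spectral Frank--Wolfe algorithm: strict complementarity and linear convergence. ICML 2020.
\bibitem{DG} L.~Ding and B.~Grimmer. Revisiting spectral bundle methods: primal-dual (sub)linear convergence rates. arXiv:2008.07067.
\bibitem{Ga} D.~Garber. Linear convergence of a Frank--Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569.
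\bibitem{HKKS} S.~Habibi, A.~Kavand, M.~Ko\v{c}vara and M.~Stingl. Barrier and penalty methods for low-rank semidefinite programming with application to truss topology design. arXiv:2105.08529.
\bibitem{HMT} N.~Halko, P.~G.~Martinsson and J.~A.~Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.} 53 (2011), 217--288.
\bibitem{H} C.~Helmberg. A preconditioned iterative interior point approach to the conic bundle subproblem. arXiv:2110.11496.
\bibitem{HR} C.~Helmberg and F.~Rendl. A spectral bundle method for semidefinite programming. \emph{SIAM J. Optim.} 10 (2000), 673--696.
\bibitem{KOS} I.~Karmarkar, L.~O'Carroll and A.~Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
\bibitem{MLW} M.~Minervini, N.~Liu and M.~M.~Wilde. Bose--Einstein thermal operators for semidefinite optimization. arXiv:2605.27228.
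\bibitem{NY} A.~S.~Nemirovski and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Ne} Yu.~Nesterov. Smoothing technique and its applications in semidefinite optimization. \emph{Math. Program.} 110 (2007), 245--259.
\bibitem{SST} A.~Sankar, D.~A.~Spielman and S.-H.~Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.} 28 (2006), 446--476.
\bibitem{SW} D.~A.~Spielman and J.~Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816.
\bibitem{WF} W.~Wu and C.~Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
\bibitem{ZL} R.~Y.~Zhang and J.~Lavaei. Modified interior-point method for large-and-sparse low-rank semidefinite programs. arXiv:1703.10973.
\end{thebibliography}
\end{document}
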